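\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mpc}{\textsf{MPC}}
\newcommand{\pos}{\operatorname{pos}}

\title{\bf Deterministic Comparison-Based Graph Exponentiation Cannot Solve Connectivity in $O(\log D)$ Rounds with Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the low-space Massively Parallel Computation (\mpc) model with linear global memory, the components of an $n$-node graph of component-wise diameter $D$ can be found deterministically in $O(\log D+\log\log n)$ rounds [Coy and Czumaj, STOC'22]. Balliu, Latypov, Maus, Olivetti and Uitto [SODA'23] removed the $\log\log n$ term on forests and took this as evidence that it is unnecessary in general.

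We show that the term is necessary for a class of algorithms that captures the techniques of both papers. In an \emph{exponentiation algorithm}, nodes send messages of unlimited size to nodes whose IDs they know, the global memory bounds the number of messages per round, and a coordinator broadcasts $n^\delta$ bits per round. The algorithm is \emph{comparison-based} if it only compares IDs; it may hash locally distinct tags, which are supplied for free. We prove that deterministic comparison-based algorithms with $Bn$ messages per round need
\[
\Omega\bigl(\min\{D^{1/4},\ \log\log_B n\}\bigr)
\]
rounds to tell one component from two. With linear memory, this is $\Omega(\log\log n)$ already for $D=(\log\log n)^4$. No conjecture is used, but the bound does not cover unrestricted \mpc{} algorithms.

We also give a lower bound for deterministic exponentiation algorithms that use IDs arbitrarily but have no coordinator, and a weaker one for randomized algorithms that must finish low-diameter components in the presence of others. Finally, with linear memory, a randomized \mpc{} algorithm solves the hard instances of the main theorem in $O(\log^2D)$ rounds.
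\end{abstract}

\section{Introduction}

Connectivity is the benchmark problem of the Massively Parallel Computation (\mpc) model~\cite{KSV10}. A graph with $n$ nodes and $m$ edges is spread over machines that hold $n^\delta$ words each, for a constant $0<\delta<1$, and the machines communicate in synchronous rounds. Let $D$ be the largest diameter of a component. With polynomial global memory, repeated squaring finds all components in $O(\log D)$ rounds. This is optimal under the 1 vs.\ 2 cycles conjecture~\cite{BDELM19,CC22}.

With $O(n+m)$ words of global memory, even one squaring step may be unaffordable. Andoni et al.~\cite{ASSWZ18} obtained $O(\log D\cdot\log\log_{m/n}n)$ randomized rounds, and Behnezhad et al.~\cite{BDELM19} improved this to $O(\log D+\log\log_{m/n}n)$. Coy and Czumaj~\cite{CC22} achieved the latter bound deterministically; see also~\cite{FGG22}. Balliu et al.~\cite{BLMOU23} singled out the question of whether a deterministic algorithm can avoid the additive term. They showed that it can on forests, with an optimal $O(\log D)$-round algorithm.

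We show that no refinement of these techniques extends the result on forests to all graphs.

\begin{framed}
\noindent\textbf{Connected Components on General Graphs.}
With linear memory, deterministic comparison-based exponentiation algorithms need $\Omega(\min\{D^{1/4},\log\log n\})$ rounds. For these algorithms, any runtime that is independent of $n$ is at least polynomial in $D$.
\end{framed}

\paragraph{The Need for a Class of Algorithms.}
We know of no superconstant lower bound for an explicit problem in unrestricted low-space \mpc. With polynomial global memory, such a bound for a problem in P would separate P from $\mathrm{NC}^1$~\cite{RVW18}. The known reductions from the 1 vs.\ 2 cycles problem do not help either, since they apply equally to polynomial memory, where $O(\log D)$ rounds suffice. We therefore restrict the algorithms, while charging for as little as possible.

\paragraph{Exponentiation Algorithms.}
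The algorithms above maintain a virtual graph by contracting edges and by adding edges to neighbors of neighbors. Their global operations are counting and the choice of a hash function. We model this as follows; Section~\ref{sec:model} has the definitions.

Each node remembers everything it has seen, at no cost, and may send all of it to any node whose ID it knows. Only the total \emph{number} of messages in a round is limited, by a \emph{budget} $Bn$ that stands for the global memory. In every round, a coordinator inspects all nodes and broadcasts $n^\delta$ bits.

A \emph{comparison-based} algorithm uses IDs only as addresses and in comparisons between IDs known to one node. To break symmetry, it receives numerical \emph{tags}, distinct for any two nodes known to a common node, on which it may compute freely. This supports derandomization by conditional expectations, including its component-unstable uses. Appendix~\ref{app} explains how the steps of~\cite{CC22,FGG22,BLMOU23} fit the class.

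\subsection{Our Contributions}

Throughout, logarithms have base $2$, $B\ge2$ is an integer, and $T$ is an integer that is at least a sufficiently large constant depending only on $\delta$.

\begin{theorem}[One vs.\ Two Components]\label{thm:main}
Let $T\le\frac12\log\log_Bn$. No deterministic comparison-based exponentiation algorithm with budget $Bn$ decides in $T$ rounds whether a graph with $n$ nodes and at most $2n$ edges has one component or two, even if every component has diameter at most $50T^4$.
\end{theorem}

Thus these algorithms need $\Omega(\min\{D^{1/4},\log\log_Bn\})$ rounds. For constant $B$ and $(\log\log n)^4\le D\le\log^{O(1)}n$, this matches the runtime of Coy and Czumaj. At the lower end of this range, it is exponentially larger than the conditional $\Omega(\log D)$ bound. The theorem also shows that $O(\log D)$ rounds for all $D$ require a budget of $n^{1+\Omega(1)}$.

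Without a coordinator, the restriction to comparisons can be dropped.

\begin{theorem}[Arbitrary Use of IDs]\label{thm:ids}
Let $T\le\frac12\log\log_Bn$. Consider a deterministic exponentiation algorithm without a coordinator that respects the budget $Bn$ on all graphs with $n$ nodes and at most $2n$ edges. On some connected such graph of diameter at most $9T^2$, it does not find the components in $T$ rounds.
\end{theorem}

If we allow IDs, a coordinator and randomness together, it is still impossible to finish each component in time logarithmic in \emph{its own} diameter.

\begin{theorem}[Component-wise Runtime]\label{thm:rand}
Let $T\le\frac12\log\log_B\log n$. There is a distribution on graphs with $n$ nodes and at most $2n$ edges, which may have components of large diameter, with the following property. For every randomized exponentiation algorithm that always respects the budget $Bn$, with probability $1-O(1/n)$ some component of diameter at most $9T^2$ has two nodes that know no common node after $T$ rounds.
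\end{theorem}

When all components have small diameter, our lower bounds concern deterministic algorithms only. For the instances of Theorem~\ref{thm:main}, this is unavoidable.

\begin{theorem}[Randomness Helps]\label{thm:upper}
Let $B$ be constant and $D=50T^4$. A randomized low-space \mpc{} algorithm with $O(n)$ words of global memory finds the components of any instance constructed for Theorem~\ref{thm:main} in $O(\log^2D)$ rounds, with probability at least $1/2$.
\end{theorem}

On one family of graphs, we thus have $O((\log\log\log n)^2)$ randomized rounds against $\Omega(\log\log n)$ rounds for the deterministic class. The question for unrestricted deterministic \mpc{} algorithms remains open.

\subsection{Challenges and Techniques}

Consider a $\Delta$-regular graph of high girth. Each message shortcuts a unique short path, its \emph{route}. There are about $\Delta$ times more two-edge paths than edges. If $\Delta$ is large compared to $B$ and $2^T$, most two-edge paths therefore lie on no route, and information moves along most paths by one edge per round. Such a graph has large diameter, however. If we lower the diameter by attaching a hub, almost every node may hear of the hub quickly, and the whole budget can then be spent on the few that remain. We need a graph in which all nodes are close to a hub, yet many do not hear of it.

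\paragraph{No Ball Can Be Saturated.}
An algorithm may concentrate its budget. Exponentiating a single ball of radius $D$ completely would find the hub at negligible cost, so averaging is not enough. We show that the nodes of a ball cannot agree to do this in time. If a path is not shortcut in one execution, then changing the IDs behind its first edge cannot affect its far end. The branches at a node therefore give \emph{independent} chances of containing a lightly used node, although the algorithm sees far beyond the length of the paths. The resulting failure probability is exponentially small in $\Delta$.

\paragraph{A Lift Revealed in Stages.}
The hard graph consists of layers, each a copy of the high-girth graph, with a hub at either end. Consecutive layers are joined by crossing over some edges. Away from the hubs, comparisons cannot reveal which edges are crossed. An adversary can thus pick these edges after seeing the routes, just ahead of the information that spreads from the hubs. It picks them so that every node is near a crossed edge while no route contains two. The first property keeps the diameter small, and the second keeps the information slow.

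\subsection{Further Related Work}

Restricted classes of \mpc{} algorithms studied earlier include tuple-based algorithms~\cite{BKS17} and component-stable algorithms~\cite{GKU19,CDP21}. Component-stability says nothing about our question, since every algorithm that outputs the maximum ID of each component is stable~\cite{BLMOU23}.

The rule that nodes may contact only known IDs comes from resource discovery~\cite{HLL99}. Haeupler and Malkhi~\cite{HM14} prove an $\Omega(\log\log n)$ bound for gossip with such addressing and unlimited messages. Their argument rests on the fact that the radius of knowledge at most doubles per round, which in our setting gives only $\Omega(\log D)$.

Several of our tools are classical. Indistinguishability through lifts goes back to Angluin~\cite{Ang80}. Crossing edges between copies with interleaved IDs was used against comparison-based algorithms by Awerbuch et al.~\cite{AGPV90}. Counting the paths that a shortcut can serve in a high-girth graph appears in lower bounds for hopsets~\cite{NS22,KR26}. The crossed edges come from Haxell's theorem~\cite{Hax01}.

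\section{Overview, Roadmap and Notation}

Section~\ref{sec:girth} analyzes executions on a randomly labeled high-girth graph, with the broadcasts fixed. Section~\ref{sec:main} builds the adversary and proves Theorem~\ref{thm:main}. Section~\ref{sec:ids} proves Theorems~\ref{thm:ids} and~\ref{thm:rand}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}.

\subsection{Definitions and Notation}\label{sec:model}

Nodes have distinct IDs from $[n^5]$, and $n$ is known. The \emph{state} of a node initially consists of its ID and those of its neighbors. A node \emph{knows} the nodes whose IDs occur in its state, including itself. Let $s=\lceil n^\delta\rceil$.

\begin{definition}[Exponentiation algorithm]
A round has three steps.
\begin{enumerate}[nosep]
\item \emph{Tagging.} An adversary gives each node a tag from $[2n^3]$, such that any two nodes known to a common node get different tags. Each node adds to its state the tags of all nodes it knows.
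\item \emph{Coordination.} The coordinator computes a string of $s$ bits from the states of all nodes. Each node adds this broadcast to its state.
\item \emph{Sending.} Based on its state, each node picks some nodes that it knows and sends them its entire state. Each node adds the received states to its own.
\end{enumerate}
The algorithm respects the \emph{budget} $Bn$ if at most $Bn$ messages are sent in each round. It \emph{finds the components} if every node outputs the ID of a node it knows, and two outputs agree exactly when the nodes are connected.
\end{definition}

An algorithm without a coordinator omits Step 2. In a randomized algorithm, all decisions may also depend on a shared random string of any length.

\begin{definition}[Comparison-based]
The \emph{pattern} of a state is obtained by replacing each ID by its rank among the IDs in that state. Tags and broadcasts are kept. An algorithm is \emph{comparison-based} if the recipients and the output of a node, given as ranks, depend only on its pattern, and the broadcasts and the final decision depend only on the multiset of all patterns.
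\end{definition}

An algorithm that finds the components can also count them, by counting the nodes that output their own ID. Hence Theorem~\ref{thm:main} applies to finding components too.

\subsection{The Base Graph}

We use the parameters
\begin{gather*}
R=4T^2,\qquad k=T+2,\qquad H=(3T+1)k,\qquad g=2^{T+4},\\
P=B\,8^T,\qquad \Delta=2(H+1)P,\qquad W=B\Delta T^4,\qquad A=T\,2^TW .
\end{gather*}
As $T$ is large, $\log\Delta\le\log B+4T$. Consequently, for every $N$,
\begin{equation}\label{eq:size}
T\le\tfrac12\log\log_BN\quad\Longrightarrow\quad\Delta^{g+2}\le N^{(1-\delta)/2}.
\end{equation}

Erd\H{o}s and Sachs~\cite{ES63} construct a $\Delta$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(\Delta-1)^i$ nodes. Let $X$ be its bipartite double cover. Then $X$ is $\Delta$-regular, has girth at least $g$, and has $n_0\le\Delta^g$ nodes. Its balls of radius $2^{T+2}$ are trees.

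Split the edges of $X$ into $\Delta$ perfect matchings. Call the edges of $\Delta/2$ of these matchings \emph{red}. Group the other matchings into edge sets $C_1,\dots,C_{H+1}$ of $P$ matchings each. Algorithms do not see this partition.

\section{Executions on High-Girth Graphs}\label{sec:girth}

\subsection{Definitions}

Fix a deterministic algorithm, not necessarily comparison-based, and a \emph{transcript} $\sigma$, that is, a sequence of at most $T$ broadcasts. A \emph{labeling} is a map $\lambda\colon V(X)\to[n^3]$. In a \emph{random} labeling, the labels are independent and uniform.

In the \emph{reference execution}, each node uses its label as its ID and as its tag. It follows the algorithm with the broadcasts $\sigma$ for $|\sigma|$ rounds and then sends nothing through round $T$. A node also sends nothing if it knows two nodes with equal labels or if the algorithm is undefined on its state. No budget is imposed.

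By induction, after $t$ rounds a node knows only nodes within distance $2^t$, and its state is determined by its labeled ball of radius $2^t$. We refer to this as \emph{locality}. In particular, reference executions are also defined on the infinite $\Delta$-regular tree.

The \emph{route} of a message is the unique shortest path from its sender to its recipient. It has at most $2^T$ nodes. The \emph{load} of a node or edge is the number of messages, over all rounds, whose route contains it. A node is \emph{light} if its load is at most $4A$.

We also need the nodes that could affect a node $u$. Let $I_T(u)=\{u\}$. For $t<T$, let $I_t(u)$ be the set of nodes that know a node of $I_{t+1}(u)$ after $t$ rounds. Then $I_t(u)\supseteq I_{t+1}(u)$, and all nodes of $I_0(u)$ are at distance less than $2^T$ from $u$.

\begin{definition}[Cheap and porous labelings]
A red path $y_0,\dots,y_R$ is an \emph{exit} of $y_0$ if $y_R$ is light and $y_R\notin I_0(u)$ for every node $u$ whose shortest path to $y_R$ contains $y_0$. A labeling is \emph{porous} for $\sigma$ if every node has two exits with different first edges. It is \emph{cheap} for $\sigma$ if at most $Wn_0$ messages are sent in every round.
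\end{definition}

\subsection{No Ball Can Be Saturated}

\begin{lemma}[Porosity]\label{lem:porous}
If a random labeling is cheap for $\sigma$ with probability at least $1/4$, then it is porous for $\sigma$ with probability at least $1-1/(16T)$.
\end{lemma}

Call a path \emph{quiet} if no route contains two consecutive edges of it. The independence in the proof comes from the following statement.

\begin{lemma}\label{lem:hybrid}
Let $y_0,\dots,y_R$ be a red path in the infinite $\Delta$-regular tree. Let $U$ be the component of $y_1$ after deleting the edge $\{y_0,y_1\}$. Suppose that under a labeling $\lambda$ the path is quiet and $y_R$ is light. Then the path is an exit under every labeling $\lambda'$ that agrees with $\lambda$ on $U$.
\end{lemma}

\begin{proof}
Let the \emph{position} $\pos(v)$ be the index of the path node closest to $v$. Thus $U$ consists of the nodes of positive position. Under $\lambda$, the positions of the sender and the recipient of a message differ by at most $1$. Hence, after $t$ rounds under $\lambda$, a node knows only nodes whose position is within $t+1$ of its own.

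Let $q_t=1+t(t+1)/2$, so that $q_{t+1}=q_t+t+1$. We claim that after $t\le T$ rounds:
\begin{enumerate}[nosep,label=(\alph*)]
\item nodes of position greater than $q_t$ have the same state, and know the same nodes, under $\lambda$ and $\lambda'$;
\item under both labelings, nodes of position at most $q_t$ know only nodes of position at most $q_{t+1}$.
\end{enumerate}
Both hold for $t=0$, and we have already shown (b) for $\lambda$.

Consider round $t+1$. By (b), nodes of position at most $q_t$ send nothing beyond position $q_{t+1}$ in either execution. By (a), all other nodes act identically in both. This gives (a) for $t+1$.

For (b), let $\pos(v)\le q_{t+1}$. The new knowledge of $v$ is the union of its old knowledge and that of its senders. Contributors of position at most $q_t$ supply positions at most $q_{t+1}$. Any other contributor acts as under $\lambda$. It therefore has position at most $q_{t+1}+1$ and supplies positions at most $q_{t+1}+t+2=q_{t+2}$. This proves the claim.

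A route through $y_R$ has an endpoint of position $R>q_T$. By (b), the sender of such a message in round $t+1$ has position greater than $q_t$. By (a), these messages are the same in both executions, so $y_R$ is light under $\lambda'$.

Finally, suppose that $y_R\in I_0(u)$ under $\lambda'$. Then there are nodes $y_R=v_0,v_1,\dots,v_T=u$ such that $v_t$ knows $v_{t+1}$ after $t$ rounds. As long as $\pos(v_t)>q_T$, (a) gives $\pos(v_{t+1})\ge\pos(v_t)-T$. Since $R-T^2>q_T$, we obtain $\pos(u)\ge R-T^2>0$. So the path from $u$ to $y_R$ avoids $y_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:porous}]
Under a cheap labeling, the loads of all nodes sum to at most $An_0$. Hence at least $3/4$ of the nodes are light, and at most $An_0$ two-edge paths lie on routes. There are $n_0\binom{\Delta/2}{2}\ge n_0\Delta^2/16$ red two-edge paths.

Pick a uniformly random red path $y_0,\dots,y_R$. By regularity, its last node is uniform, and so is each of its two-edge subpaths. It fails to be quiet with probability at most
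\[
16RA/\Delta^2=64\,T^7\,2^TB/\Delta\le1/4 .
\]
So a random path under a random labeling is quiet and ends in a light node with probability at least $\frac14\cdot\frac12=\frac18$.

By locality, this event depends only on the ball of radius $R+2^T$ around $y_0$. This ball is a tree, and the execution ignores edge colors. The probability is therefore the same for every fixed red path, in $X$ or in the infinite tree.

Whether a node $x$ has two exits with different first edges depends only on its ball of radius $R+2^{T+1}\le2^{T+2}$, so we may work in the infinite tree. For each of the $\Delta/2$ red edges at $x$, fix a red path of length $R$ that starts with it, and let $U$ be as in Lemma~\ref{lem:hybrid}. Consider the event that the labels on $U$ \emph{can be extended} to a labeling under which this path is quiet and ends in a light node.

This event has probability at least $1/8$. By Lemma~\ref{lem:hybrid}, it implies that the path is an exit under the actual labeling. The $\Delta/2$ events depend on disjoint sets of labels, so they are independent. Splitting them into two halves shows that fewer than two occur with probability at most $2(7/8)^{\Delta/4}$.

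A union bound over all $x$ gives failure probability at most $2\Delta^g(7/8)^{\Delta/4}$. This is at most $1/(16T)$, because $\Delta\ge8^T$ and $g=2^{T+4}$.
\end{proof}

\subsection{Edge Sets That Routes Avoid}

A set $F_j\subseteq C_j$ is \emph{admissible} if every node of $X$ has a red path of length at most $R+1$ to an endpoint of an edge of $F_j$. The set $C_j$ itself is admissible.

We use Haxell's theorem~\cite{Hax01}: if the vertices of a graph of maximum degree $\mu$ are partitioned into nonempty parts of size at least $2\mu$, then some independent set contains one vertex from each part.

\begin{lemma}[Blocks]\label{lem:block}
Let $\lambda$ be porous for $\sigma$, and let $J\subseteq[H]$. There are admissible sets $F_j\subseteq C_j$, $j\in J$, with the following property. Whenever $v$ knows $w$ in the reference execution, the shortest path from $v$ to $w$ has at most $T+1$ edges in $F=\bigcup_{j\in J}F_j$.
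\end{lemma}

\begin{proof}
Let $Z$ be the set of light nodes on one fixed side of the bipartition. Since $\lambda$ is porous and $R$ is even, every node has a red path of length at most $R+1$ to $Z$.

The loads of the edges at $z\in Z$ sum to at most $8A$. Hence, for each $j\in J$, at least $P/2$ of the edges of $C_j$ at $z$ have load at most $16A/P$. These edges form the part $(z,j)$, and different parts are disjoint. Say that two edges conflict if they lie on a common route. An edge in a part conflicts with at most
\[
2^T\cdot16A/P=32(H+1)\,T^5\,4^TB\le P/4
\]
others. By Haxell's theorem, we can pick one edge from each part without conflicts. Let $F_j$ consist of the edges picked from the parts $(z,j)$, $z\in Z$. Each $F_j$ is admissible, and every route contains at most one edge of $F$.

If $v$ knows $w$, then some walk from $w$ to $v$ consists of at most one edge followed by at most one route per round. This walk has length at most $2^T$, so it lies in a tree and contains every edge of the shortest path. It has at most $T+1$ edges in $F$.
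\end{proof}

\section{One vs.\ Two Components}\label{sec:main}

Fix a deterministic comparison-based algorithm. We only assume that it respects the budget on the graphs allowed by Theorem~\ref{thm:main}.

\subsection{One vs.\ Two Components: The Instances}

A \emph{layer} is a pair $\ell\in\{a,b\}\times\{0,\dots,H\}$, consisting of a \emph{side} and a \emph{depth}. A \emph{wiring} consists of admissible sets $F_j\subseteq C_j$ for $j\in[H]$, and a set $F_{H+1}\in\{\emptyset,C_{H+1}\}$. It assigns to each edge $e$ of $X$ an involution $\pi_e$ of the layers:
\begin{itemize}[nosep]
\item if $e\in F_j$ with $j\le H$, then $\pi_e$ swaps depths $j-1$ and $j$ on each side;
\item if $e\in F_{H+1}$, then $\pi_e$ swaps $(a,H)$ and $(b,H)$;
\item otherwise, $\pi_e$ is the identity.
\end{itemize}
The corresponding \emph{tower} has a node $(x,\ell)$ for each node $x$ of $X$ and each layer $\ell$. It has an edge between $(x,\ell)$ and $(y,\pi_e(\ell))$ for each edge $e=\{x,y\}$ and each $\ell$. A tower is a lift of $X$: a path starting at $x$ lifts uniquely to a path starting at $(x,\ell)$, and balls of radius $2^{T+2}$ project isomorphically to $X$.

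An instance has
\[
c=\Bigl\lfloor\frac{n}{2(H+1)n_0\Delta}\Bigr\rfloor
\]
towers, each with its own wiring. By~\eqref{eq:size}, $c\ge n^{(1+\delta)/2}$. A \emph{hub} $h_a$ is adjacent to layer $(a,0)$ of every tower, and a hub $h_b$ to layer $(b,0)$ of every tower. Leaves attached to $h_a$ bring the number of nodes to $n$.

\begin{lemma}\label{lem:instance}
An instance has at most $2n$ edges. It has two components if $F_{H+1}=\emptyset$ in all towers, and one component otherwise. Each component has diameter at most $50T^4$.
\end{lemma}

\begin{proof}
The towers have at most $n/2$ edges, and at most $n$ edges touch a hub. Red edges stay within a layer. By admissibility of $F_j$, a node of depth $j\ge1$ reaches depth $j-1$ on its side in at most $R+2$ steps. So each node is within distance $H(R+2)+1$ of the hub of its side. Only lifts of edges in $F_{H+1}$ join the two sides. All diameters are thus at most $4H(R+2)+5\le50T^4$.
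\end{proof}

\paragraph{Labels and IDs.}
We fix one labeling of $X$ per tower so that:
\begin{enumerate}[nosep,label=(L\arabic*)]
\item all $cn_0$ labels are distinct;
\item for every transcript, the fractions of these $c$ labelings that are cheap and that are porous are each within $1/(16T)$ of the corresponding probability for a random labeling.
\end{enumerate}
Such labelings exist. Independent random labelings violate (L1) with probability at most $1/n$. There are at most $2^{sT+1}$ transcripts, so by Hoeffding's inequality they violate (L2) with probability at most $2^{sT+3}\exp(-c/(128T^2))<1/2$.

Number the layers from $1$ to $2H+2$. In a tower with labeling $\lambda$, the node over $x$ in layer number $i$ gets the ID $n\lambda(x)+i$. Hubs and leaves get distinct IDs from $[n]$.

\paragraph{Ideal States.}
Given a transcript and a wiring, lift the reference execution to the tower. The \emph{ideal state} of $(x,\ell)$ is the reference state of $x$, with the ID of each known node replaced by the ID of its lift in the ball around $(x,\ell)$. The tags remain the labels. The \emph{ideal messages} follow the lifts of the routes.

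A node is \emph{plain} if its actual state is its ideal state. The nodes known to a plain node have distinct labels, and their IDs are ordered like these labels. Hence a plain node $(x,\ell)$ has the same pattern as $x$ has in the reference execution, \emph{whatever the wiring is}, and it sends exactly its ideal messages. This is where we use that the algorithm is comparison-based.

\subsection{One vs.\ Two Components: The Adversary}

The adversary fixes the wirings gradually. Each tower is \emph{live} or \emph{dead}, and initially all are live. The wiring of a dead tower is fully fixed. There is a \emph{frontier} $d$ such that exactly $F_1,\dots,F_{d+k}$ are fixed in each live tower. A \emph{completion} is any instance that agrees with the sets fixed so far. Let $Y(d)$ consist of the hubs, the leaves, all nodes of dead towers, and all nodes of depth at most $d$.

To \emph{add a block} for a transcript $\sigma$ means to fix, in every live tower, the next $k$ sets $F_{i+1},\dots,F_{i+k}$ by Lemma~\ref{lem:block}. A path between depths $i$ and $i+k$ uses a lifted edge from each of these $k=T+2$ sets. Lemma~\ref{lem:block} therefore gives the following property.

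\begin{quote}
\emph{Block property.} Suppose that $w$ occurs in the ideal state of $v$ after at most $|\sigma|$ rounds. Then the shortest path from $v$ to $w$ in the tower does not contain both a node of depth at most $i$ and a node of depth at least $i+k$.
\end{quote}

In particular, if $v$ has depth at most $i$, then all these paths stay at depth less than $i+k$. Their lifts are determined by $F_1,\dots,F_{i+k}$, so the ideal state of $v$ is the same in all completions.

\begin{framed}
\noindent\textsf{Adversary}\\[2pt]
Set $d\gets0$ and fix $F_j=C_j$ for $j\le k$. Let $\sigma_0$ be the empty transcript. In round $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item \emph{Tagging.} Give the nodes of $Y(d+k)$ distinct tags larger than $n^3$. Give every other node its label as its tag. Add two blocks for $\sigma_{t-1}$, and set $d\gets d+2k$.
\item \emph{Coordination.} Append the broadcast to $\sigma_{t-1}$ to obtain $\sigma_t$. Kill every live tower whose labeling is not both cheap and porous for $\sigma_t$. In such a tower, fix $F_{H+1}=\emptyset$, and fix $F_j=C_j$ for all other unfixed $j$.
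\item \emph{Sending.} Add one block for $\sigma_t$, and set $d\gets d+k$.
\end{enumerate}
\end{framed}

Every labeling is porous for $\sigma_0$, since all loads are zero and $I_0(u)$ is a ball of radius $T<R$. So blocks are only added for porous labelings. At the end we have $d+k=H$, and $F_{H+1}$ is still unfixed in all live towers. The next lemma shows that the broadcasts in Step 2 are well defined.

\begin{lemma}[Invariant]\label{lem:invariant}
The tags are legal in all completions, and all completions produce the same broadcasts. Initially and after every step, the following hold in every completion.
\begin{enumerate}[nosep,label=(I\arabic*)]
\item All nodes outside $Y(d)$ are plain.
\item Each node of $Y(d)$ knows only nodes of $Y(d+k)$, and its state is the same in all completions.
\item In a live tower, the ideal state of a node of $Y(d)$ mentions only nodes of $Y(d+k)$.
\end{enumerate}
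\end{lemma}

\begin{proof}
Initially, nodes of positive depth are plain, and the edges at depth $0$ are determined by $F_1$. For each step below, $d$ denotes the frontier before the step.

\emph{Tagging.} By (I2), nodes of $Y(d)$ know only nodes that receive distinct large tags. All other nodes are plain and know only nodes with distinct labels. So the tags are legal.

By the first new block, a node outside $Y(d+2k)$ knows no node of $Y(d+k)$. It records only labels as tags and stays plain. By the second new block, the ideal state of a node of depth at most $d+2k$ mentions only nodes of $Y(d+3k)$, and it is the same in all completions. The nodes of $Y(d+2k)\setminus Y(d)$ were plain, and they only add tags to their states. Together with (I2) for the nodes of $Y(d)$, this gives the invariant for $d+2k$.

\emph{Coordination.} The patterns of plain nodes do not depend on the wiring. By (I2), neither do the other patterns. So all completions produce the same broadcast, which is appended to both actual and ideal states.

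When a tower is killed, its nodes outside $Y(d)$ join $Y(d)$. They are plain, so they know only nodes of that tower, and their states are determined by its now fixed wiring. The invariant is preserved.

\emph{Sending.} By (I2) and (I3), no actual or ideal message goes from $Y(d)$ to a node outside $Y(d+k)$. Nodes outside $Y(d)$ send exactly their ideal messages. Hence nodes outside $Y(d+k)$ stay plain.

Now let $v\in Y(d+k)$. Its new state is made of its own old state and the old states of its senders. Contributions from $Y(d)$ mention only nodes of $Y(d+k)$ and are the same in all completions, by (I2). Contributions from outside $Y(d)$ occur only if $v$ is in a live tower. They are exactly the corresponding contributions to the new ideal state of $v$. By the new block, that ideal state mentions only nodes of $Y(d+2k)$ and is the same in all completions. This gives the invariant for $d+k$.
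\end{proof}

\begin{lemma}\label{lem:live}
After round $t$, at least $(1-t/(4T))c$ towers are live.
\end{lemma}

\begin{proof}
We use induction on $t$. Consider round $t$ in any completion. By Lemmas~\ref{lem:instance} and~\ref{lem:invariant}, this is a legal execution on an allowed graph, so at most $Bn$ messages are sent.

Take a tower that was live at the start of the round. Its layer $(a,H)$ is plain when the messages are chosen. This layer sends as many messages as the reference execution does in round $t$. The labeling was cheap for $\sigma_{t-1}$, so if it is not cheap for $\sigma_t$, this number exceeds $Wn_0$. The number of such towers is at most
\[
\frac{Bn}{Wn_0}\le\frac{4(H+1)c}{T^4}\le\frac{c}{8T}.
\]
Hence at least a fraction $3/4-1/(8T)$ of all labelings is cheap for $\sigma_t$. By (L2), a random labeling is cheap for $\sigma_t$ with probability at least $1/4$. By Lemma~\ref{lem:porous} and (L2), at most $c/(8T)$ labelings are not porous for $\sigma_t$. In total, at most $c/(4T)$ towers die in round $t$.
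\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:live}, some tower is live after $T$ rounds. Consider two completions. In the first, $F_{H+1}=\emptyset$ in all towers. In the second, $F_{H+1}=C_{H+1}$ in all live towers. By Lemma~\ref{lem:instance}, the first has two components and the second has one, and both satisfy the bounds on edges and diameter. By Lemma~\ref{lem:invariant}, they end with the same multiset of patterns. The algorithm gives the same answer on both. \qed

\section{Arbitrary Use of Identifiers}\label{sec:ids}

An algorithm that reads IDs can tell the layers of a tower apart, so we now attach a hub to $X$ itself. In this section, all IDs lie in $[2n^3]$ and each tag equals the node's ID. Nodes in copies of $X$ use their labels as IDs, and all other nodes have fixed IDs larger than $n^3$.

Fix two nodes $u,u'$ of $X$ at distance $2^{T+3}$. They exist because the girth is at least $2^{T+4}$.

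\begin{lemma}\label{lem:patch}
Let $\lambda$ be an injective labeling that is porous for a transcript $\sigma$ of length $T$. Add a hub adjacent to exactly the nodes of $X$ outside $I_0(u)\cup I_0(u')$, and possibly to new leaves. The resulting graph is connected and has diameter at most $9T^2$. If it is a component of the input and the broadcasts are $\sigma$, then $u$ and $u'$ know no common node after $T$ rounds.
\end{lemma}

\begin{proof}
Let $x\in I_0(u)$. One of the two exits of $x$ does not start towards $u$, and its last node $y$ is therefore not in $I_0(u)$. As $y$ is within distance $R+2^T$ of $u$, it is not in $I_0(u')$ either. So $y$ is adjacent to the hub. The case $x\in I_0(u')$ is symmetric. Every node is thus within distance $R+1$ of the hub, and the diameter is at most $2R+2\le9T^2$.

Let $I_t=I_t(u)\cup I_t(u')$. We claim that after $t$ rounds of the actual execution:
\begin{enumerate}[nosep,label=(\alph*)]
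\item the nodes of $I_t$ have their reference states;
\item if $t<T$, no node outside $I_t$ knows a node of $I_{t+1}$.
\end{enumerate}
In the reference execution, (b) holds by definition. For $t=0$, both statements hold because the hub has no neighbor in $I_0$.

Assume them for $t$. In both executions, nodes of $I_{t+1}$ hear only from nodes of $I_t$ in round $t+1$, and these act identically. This gives (a). For (b), suppose that $v$ knows some $w\in I_{t+2}$ after round $t+1$. Before that round, $w$ was known to a node $v'$ that is either $v$ or a sender to $v$. As $w\in I_{t+1}$, we have $v'\in I_t$, so $v'$ acts as in the reference execution. Hence $v$ knows $w$ there too, which means $v\in I_{t+1}$.

So $u$ and $u'$ end in their reference states. By locality, they know disjoint sets of nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ids}]
Without a coordinator, we may take $\sigma$ to be any fixed transcript of length $T$. Run the algorithm on $c=\lfloor n/(n_0\Delta)\rfloor$ randomly labeled copies of $X$, padded with isolated nodes. With probability at least $1/2$, all labels are distinct. Then the budget applies, and in each round at most $Bn/(Wn_0)\le2c/T^4$ copies send more than $Wn_0$ messages. So at least half of the labelings are cheap.

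Taking expectations, a random labeling is cheap with probability at least $1/4$. By Lemma~\ref{lem:porous}, some injective labeling is porous. Apply Lemma~\ref{lem:patch}, with enough leaves to reach $n$ nodes. The nodes $u$ and $u'$ cannot output the same ID.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
By~\eqref{eq:size} with $N=\log n$, we have $n_0\Delta\le\sqrt{\log n}$. Let $c=\lfloor n/(4n_0\Delta)\rfloor$. The input consists of $2c$ randomly labeled copies of $X$, padded with isolated nodes. The first $c$ copies are \emph{bare}. Each other copy has its own hub, adjacent to a uniformly random subset of its nodes. All labels are distinct with probability at least $1-1/n$.

Fix the random string of the algorithm. For each transcript $\sigma$ of length $T$, we define a bad event.
\begin{itemize}
\item Suppose that a random labeling is cheap for $\sigma$ with probability less than $1/4$. The bad event is that at least half of the bare copies are cheap for $\sigma$. By Hoeffding's inequality, it has probability at most $e^{-c/8}$.
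\item Otherwise, the bad event is that no copy with a hub is both porous for $\sigma$ and attached to its hub as in Lemma~\ref{lem:patch}. By Lemma~\ref{lem:porous}, each copy has both properties with probability at least $2^{-n_0-1}$. So the bad event has probability at most $\exp(-c\,2^{-n_0-1})$.
\end{itemize}
There are $2^{sT}$ transcripts, and $c\,2^{-n_0-1}=n^{1-o(1)}$. Hence, with probability $1-O(1/n)$, the labels are distinct and no bad event occurs.

In this case, let $\sigma$ be the actual transcript. The bare copies run their reference executions. By the budget, at most $T\cdot Bn/(Wn_0)\le8c/T^3$ of them are not cheap. So $\sigma$ is of the second kind, and Lemma~\ref{lem:patch} applies to some component.
\end{proof}

\section{A Randomized Algorithm for the Hard Instances}\label{sec:upper}

The idea is that a random sparse set of edges connects a few nodes to a hub, and that a large cluster contains one of these nodes. We use the standard constant-round primitives for sorting and aggregation~\cite{GSZ11}.

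\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The two hubs are the only nodes of degree greater than $\Gamma=\Delta+1$. It suffices that every node learns a hub of its component, since we can then test whether some edge joins nodes that chose different hubs. Let $Q=(2\Gamma)^D$. In the graph without the hubs, a ball of radius $D$ has at most $Q$ nodes. As $B$ is constant, $\log\log Q=O(\log D)$. The algorithm aborts if it would exceed its memory.

\emph{Step 1: Growing clusters.} This step follows~\cite{ASSWZ18}. We maintain a partition into clusters, each contained in a component, starting from singletons. Suppose that $N\ge1$ clusters contain no hub. Let $b=\lceil\beta\sqrt{n/N}\rceil$, for a large constant $\beta$.

Each hubless cluster keeps a list, initially itself and its adjacent clusters. It stops once the list contains $b$ clusters or a cluster with a hub. Until then, it repeatedly adds up to $b$ entries from the list of each of its entries, preferring clusters with a hub. A cluster that has not stopped after $i$ repetitions lists its whole ball of radius $2^i$ in the contracted graph. So all clusters stop within $O(\log D)$ rounds, using $O(n+Nb^2)=O(n)$ words.

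Next, each hubless cluster becomes a leader with probability $b^{-1/2}$. Non-leaders that list a leader merge into it. Clusters that found a hub then merge into its cluster. In expectation, at most $N(b^{-1/2}+e^{-\sqrt b})\le2Nb^{-1/2}$ hubless clusters remain. Except with probability $2b^{-1/4}$, at most $Nb^{-1/4}$ remain, and the ratio $n/N$ grows to at least $\beta^{1/4}(n/N)^{9/8}$. For large $\beta$, these failure probabilities sum to at most $1/8$. After $O(\log\log Q)$ such phases, $N\le n/Q^{12}$.

\emph{Step 2: Sampling paths.} Keep each original edge independently with probability $1/(2\Gamma)$. Each non-hub node collects, by doubling, its ball of radius $D$ in the graph of kept edges without the hubs. The size of its component in this graph is dominated by that of a branching process with $\mathrm{Bin}(\Gamma,1/(2\Gamma))$ offspring, which has second moment $O(1)$. So $O(n)$ words suffice with probability at least $7/8$. A cluster joins a hub if the ball of one of its nodes has a kept edge to that hub.

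Fix for each non-hub node a shortest path to its nearest hub. Each of these paths shares edges with at most $Q^2$ of them. A hubless cluster with at least $Q^6$ nodes thus has $Q^4$ edge-disjoint paths. Each is kept entirely with probability at least $1/Q$, so the cluster stays hubless with probability at most $e^{-Q^3}\le Q^{-3}$. The smaller hubless clusters contain at most $n/Q^6$ nodes together. In expectation, at most $2n/Q^3$ nodes remain without a hub. With probability at least $7/8$, at most $n/Q^2$ remain.

\emph{Step 3: Finishing.} Each remaining node collects its ball of radius $D$ in the subgraph induced by the remaining nodes. This takes $O(Q^2)$ words per node. The ball contains a node with a neighbor that already has a hub.

The total runtime is $O(\log D\cdot\log\log Q)=O(\log^2D)$, and the failure probability is at most $3/8$.
\end{proof}

\appendix
\section{\mpc{} Algorithms in the Model}\label{app}

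We explain how the steps of~\cite{CC22,FGG22,BLMOU23} are carried out by comparison-based exponentiation algorithms. None of the proofs above depends on this appendix.

\paragraph{Operations on the Virtual Graph.}
These algorithms store records such as virtual edges, parent pointers and entries of neighborhood lists. We place each record at a node that occurs in it. They use sorting to group records by node, remove duplicates, aggregate over neighborhoods, follow pointers and fetch lists. In our model, each of these operations takes $O(1)$ rounds, with $O(1)$ messages per record, all addressed to known nodes. So $O(n+m)$ words of memory become $O(n+m)$ messages per round. Rules such as choosing the neighbor of smallest ID are comparisons. The assignment of records to machines is not needed.

\paragraph{Global Counts.}
The number of remaining nodes or edges, and whether a guess for $D$ has failed, are functions of the multiset of patterns. The coordinator can broadcast them. In particular, Theorem~\ref{thm:main} covers algorithms that hand the memory of finished nodes to unfinished ones.

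\paragraph{Derandomization.}
The derandomized steps compute a large matching or independent set among nodes of degree at most two, or a small hitting set for lists held by the nodes. In each case, a hash function with an $O(\log n)$-bit seed is chosen to optimize a sum of terms. Each term depends on the hash values of nodes or edges that a single node knows after $O(1)$ rounds.

The analysis needs limited independence only within each term. It thus remains valid when tags, or pairs of tags for edges, are hashed in place of IDs. Fischer, Giliberti and Grunau~\cite{FGG22} already hash the colors of a conflict graph in this way. The coordinator evaluates the sum for every seed and broadcasts the best one.

\paragraph{What Is Not Covered.}
General \mpc{} algorithms can move data between nodes that do not know each other, for instance between nodes that are consecutive in a global sorted order. They can also combine hashing of the actual IDs with global coordination. Theorems~\ref{thm:main} and~\ref{thm:ids} do not rule out an $O(\log D)$-round algorithm that makes essential use of such operations.

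\end{document}
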